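# Near-Optimal Coresets for Archetypal Analysis in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Archetypal analysis summarizes $n$ points in $\mathbb R^d$ by a polytope with $k$ vertices. The known coreset for this problem keeps order $dk\log k/\varepsilon^2$ points. It preserves the objective up to $\varepsilon$ times the total variance, provided that the polytope contains the mean. We determine the best possible size for this guarantee, up to logarithmic factors in $n$ and $1/\varepsilon$, for every fixed $d\ge2$ and all $k\ge2$ and $\varepsilon$. The answer never exceeds $(k/\varepsilon^2)^{d/(d+4)}$ and eventually stops growing with $k$. In the plane it is $\min\{(k/\varepsilon)^{4/7},\varepsilon^{-4/5}\}$. Our construction needs no condition on the mean, while our lower bound holds even under that condition. We also show that stratifying the known sampler gives a polynomial saving with an absolute constant and no dependence on $n$.

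## 1 Introduction

Archetypal analysis (Cutler and Breiman, 1994) explains each observation as a mixture of $k$ extreme patterns, the archetypes. Geometrically, it fits a polytope with $k$ vertices to the data, and each point pays its squared distance to that polytope. One evaluation of the objective therefore requires a quadratic program per point.

Several methods lower this cost by shrinking the input. Han et al. (2021), for example, combine dimension reduction with approximate convex hulls, and Alcacer et al. (2025) survey others. Mair and Brefeld (2019) introduced coresets for the problem, that is, small weighted subsets that approximate the objective for many polytopes at once. To our knowledge, their size bound $O(dk\log k/\varepsilon^2)$ is still the best for their guarantee in fixed dimension, and no matching lower bound is known. Generalization bounds for coding schemes (Maurer and Pontil, 2010) remove $d$ for bounded data and archetypes, but they keep the factor $\varepsilon^{-2}$.

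For simpler losses, dependent sampling is known to beat $\varepsilon^{-2}$. Determinantal samplers do so under assumptions on the data (Bardenet et al., 2024; Chakraborty et al., 2026). Closest to us is the method of Bourgain and Lindenstrauss (1988) and Matoušek (1996), which matches moments inside small groups of points. Li et al. (2023) use it for powers of the distance to a hyperplane. Siegel (2023) treats powers of the distance to a half-space, where the square gives size $\varepsilon^{-2d/(d+5)}$. These losses fail to be polynomial along a single hyperplane. The loss of a polytope can fail along order $k^{\lfloor d/2\rfloor}$ hyperplanes that share only $dk$ parameters, and its optimal coreset size turns out to have up to four regimes.

We make four contributions. (i) We construct coresets whose size is, up to logarithms, the function $m^\star(k,\varepsilon)$ of Equation (3), which is polynomially smaller than $k/\varepsilon^2$. (ii) Their guarantee holds for all polytopes, however far from the mean. (iii) We prove that $\Omega(m^\star)$ points are necessary for all $k$ and $\varepsilon$. (iv) We give a stratified sampler that runs in near-linear time and whose bound has no hidden dependence on $d$ or $n$.

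## 2 Preliminaries

### 2.1 Archetypal Analysis

Let $\mathcal X$ consist of $n\ge2$ points in $\mathbb R^d$, with repetitions allowed, and let $\mu$ be their mean. Throughout, $d,k\ge2$ and $\varepsilon,\delta\in(0,1)$. For a closed convex set $K$, let $\pi_K$ be the nearest-point map and $f_K(x)=\|x-\pi_K(x)\|^2$. The function $f_K$ is convex and its gradient $2(x-\pi_K(x))$ is $2$-Lipschitz. Hence

$$0\le f_K(y)-f_K(x)-\langle\nabla f_K(x),y-x\rangle\le\|y-x\|^2. \tag{1}$$

A *query* is a nonempty set $Q\subset\mathbb R^d$ of at most $k$ archetypes. We write $f_Q=f_{\operatorname{conv}(Q)}$ and

$$\phi_{\mathcal X}(Q)=\sum_{x\in\mathcal X}f_Q(x),\qquad \Phi=\phi_{\mathcal X}(\{\mu\}),$$

and we assume $\Phi>0$. Archetypal analysis minimizes $\phi_{\mathcal X}$ over queries inside $\operatorname{conv}(\mathcal X)$. A query is *centered* if $\mu\in\operatorname{conv}(Q)$.

Unless a constant is called absolute, it may depend on $d$. The same applies to $O$, $\Omega$, $\lesssim$ and $\asymp$.

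### 2.2 Coresets

For $\mathcal C\subset\mathcal X$ with weights $w_x\ge0$, let $\phi_{\mathcal C}(Q)=\sum_{x\in\mathcal C}w_xf_Q(x)$.

**Definition 1.** *The weighted subset $\mathcal C$ is a strong $(\varepsilon,k)$-coreset if*

$$|\phi_{\mathcal X}(Q)-\phi_{\mathcal C}(Q)|\le\varepsilon\Phi \tag{2}$$

*for every query. It is a centered $(\varepsilon,k)$-coreset if (2) holds for every centered query.*

Let $q(x)=\|x-\mu\|^2/\Phi$. The result that we improve is the following.

**Theorem 1** (Mair and Brefeld, 2019). *Draw $m\ge c(dk\log k+\log\frac1\delta)/\varepsilon^2$ points independently from $q$, with $c$ an absolute constant, and weight each by $1/(mq(x))$. With probability at least $1-\delta$, the result is a centered $(\varepsilon,k)$-coreset.*

Let $D$ be the pseudo-dimension of the functions $f_Q(x)/\|x-\mu\|^2$ for centered $Q$. The proof of Theorem 1 shows that an absolute constant times

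$$m_0=\big(D+\log\tfrac1\delta\big)/\varepsilon^2$$

draws suffice. It then takes the bound on $D$ from $k$-means, whose loss is pointwise larger. A pointwise inequality does not bound a pseudo-dimension, so we keep $D$ as a parameter. Lemma 2 shows that $D$ is at most an absolute constant times $dk\min\{d,k\}\log k$, which agrees with Theorem 1 for fixed $d$.

## 3 Coreset Construction

Our first construction splits the data into classes and replaces each class by a few points with the same moments up to degree two. By Equation (1), a class of diameter $h$ then causes an error of order $h^2$ per point. A class on which $f_Q$ is a single quadratic polynomial causes no error at all.

A hyperplane *crosses* a class if the class has points strictly on both sides. The partition theorem of Matoušek (1992) states that, for integers $2\le s<N$, any $N$ points can be split into classes with sizes in $[s,2s)$ such that each hyperplane crosses $O((N/s)^{1-1/d})$ classes. It extends to repeated points by perturbation, because crossing is an open condition. The next lemma adapts an argument of Matoušek (1996).

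**Lemma 1.** *Let $Y$ be a finite multiset in the unit ball, let $M\ge2$ and $J\ge1$ be integers, and put $h=M^{-1/d}$. Then $Y$ splits into a remainder of at most $2^{-J}|Y|$ points and at most $2JM$ classes of diameter $O(h)$. With $\omega_S=|S|/|Y|$, the classes $S$ having more than one point satisfy*

$$\sum_S\omega_S^2\lesssim\frac1M,\qquad \sum_{S\text{ crossed by }\Pi}\omega_S^2\lesssim\frac hM\quad\text{for every hyperplane }\Pi.$$

*Proof.* We work in rounds $i=0,\dots,J-1$, starting from $Y_0=Y$. If $|Y_i|\le2M$, we split $Y_i$ into singletons and stop. Otherwise we apply the partition theorem with $s=\lfloor|Y_i|/M\rfloor$. This gives at most $2M$ classes, each with at most $2|Y_i|/M$ points, and any hyperplane crosses $O(Mh)$ of them.

Integrating over axis-parallel hyperplanes shows that the diameters sum to at most $CMh$ for a constant $C$. Thus at most $M/4$ classes have diameter above $4Ch$. Their union $Y_{i+1}$ has at most $|Y_i|/2$ points, and we keep the other classes. Classes kept in round $i$ have $\omega_S\le2^{1-i}/M$, so both sums are geometric in $i$. $\square$

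---
**Algorithm 1** Moment-matching coreset

**Input:** data $\mathcal X$, integers $M$ and $J$

1. Put $R_j=2^j\sqrt{\Phi/n}$. Assign each $x$ to the shell $Y_j$ with the least $j\ge0$ such that $\|x-\mu\|\le R_j$.
2. Apply Lemma 1 to each $(Y_j-\mu)/R_j$, and treat its remainder as one more class.
3. For each class, form the polytope of nonnegative weight vectors that reproduce the class's sum of every polynomial of degree at most two. Write the all-ones vector as a convex combination of vertices of this polytope.
4. Independently for each class, draw one vertex according to this combination.

**Output:** the points of positive weight

---

Our second construction keeps the distribution and the weights of Theorem 1. It only stratifies the draws, a classical device in numerical integration (Haber, 1966).

---
**Algorithm 2** Stratified coreset

**Input:** data $\mathcal X$, size $m$

1. Put $\rho=9m^{-1/(d+1)}$ and tile $\mathbb R^d$ by cubes of side $\rho/\sqrt d$.
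2. Sort the points $x\ne\mu$ by the cube containing $(x-\mu)/\|x-\mu\|$, and within a cube by $\|x-\mu\|$.
3. In this order, give them consecutive subintervals of $[0,1)$ of lengths $q(x)$.
4. Independently for $i=1,\dots,m$, draw a uniform number from $[\frac{i-1}m,\frac im)$. Let $x_i$ be the point whose interval contains it.

**Output:** $x_1,\dots,x_m$ with weights $1/(mq(x_i))$

---

### 3.1 Analysis

Let $p=\lfloor d/2\rfloor$ and define

$$m^\star(k,\varepsilon)=\min\{m_1,m_2,m_3\}, \tag{3}$$

where

$$m_1=\Big(\frac{k^{p+1}}{\varepsilon^2}\Big)^{\frac d{d+5}},\qquad m_2=\Big(\frac k{\varepsilon^2}\Big)^{\frac d{d+4}},\qquad m_3=\begin{cases}\varepsilon^{-2d/5},&d\le5,\\[2pt] \min\big\{k^{\frac{d-5}{d-1}}\varepsilon^{-2},\ \varepsilon^{-\frac{d-1}2}\big\},&d\ge6.\end{cases}$$

**Theorem 2.** *Let $\Lambda=\log\frac4{\varepsilon\delta}$. Run Algorithm 1 with $M=\lceil c\Lambda^3m^\star\rceil$ and $J=\lceil\log_2(c/\varepsilon)\rceil$, where $c$ is a sufficiently large constant depending only on $d$. The output has*

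$$O\big(m^\star(k,\varepsilon)\,\Lambda^4\log n\big)$$

*points. With probability at least $1-\delta$, it is a strong $(\varepsilon,k)$-coreset.*

The proof is in the supplementary material. Table 1 lists some cases.

Table 1: Optimal size up to logarithmic factors. Theorem 1 gives $k\log k/\varepsilon^2$ in each row.

| $d$ | $m^\star(k,\varepsilon)$ |
|---|---|
| 2 | $\min\{(k/\varepsilon)^{4/7},\ \varepsilon^{-4/5}\}$ |
| 3 | $\min\{(k/\varepsilon)^{3/4},\ (k/\varepsilon^2)^{3/7},\ \varepsilon^{-6/5}\}$ |
| 4 | $\min\{k^{4/3}\varepsilon^{-8/9},\ k^{1/2}\varepsilon^{-1},\ \varepsilon^{-8/5}\}$ |
| 6 | $\min\{(k^2/\varepsilon)^{12/11},\ (k/\varepsilon^2)^{3/5},\ k^{1/5}\varepsilon^{-2},\ \varepsilon^{-5/2}\}$ |

Applying Equation (2) twice gives a guarantee for optimization. Since the coreset is strong, neither solution has to contain the mean.

**Corollary 1.** *On the event of Theorem 2, if $\hat Q$ minimizes $\phi_{\mathcal C}$ over any family $\mathcal Q$ of queries, then $\phi_{\mathcal X}(\hat Q)\le\inf_{Q\in\mathcal Q}\phi_{\mathcal X}(Q)+2\varepsilon\Phi$.*

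The next result is weaker in its exponents, but it is uniform in $d$ and $n$.

**Theorem 3.** *There is an absolute constant $c$ such that Algorithm 2 with*

$$m=\Big\lceil c\,\Big(m_0\Big(1+\frac{\log m_0}d\Big)\Big)^{\frac{d+1}{d+3}}\Big\rceil$$

*returns a centered $(\varepsilon,k)$-coreset with probability at least $1-\delta$.*

With $y=(\log m_0)/d$, the power in this formula is at most $m_0(1+y)e^{-4y/5}$. So the size never exceeds an absolute multiple of the bound $m_0$ for independent draws, and it is polynomially smaller for each fixed $d$. The proof is in the supplementary material.

### 3.2 Complexity Analysis

Algorithm 2 computes the mean, sorts $n$ keys of length $d+1$, and scans the sorted list. It takes $O(nd\log n+m)$ operations, with an absolute constant. Algorithm 1 takes time polynomial in $n$ for fixed $d$, since both the partition theorem and the decomposition into vertices are constructive.

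## 4 Lower Bounds

The function $m^\star$ cannot be improved, even under the weaker guarantee of Theorem 1.

**Theorem 4.** *For all $d,k\ge2$ and $\varepsilon\in(0,1)$ there is a data set of $O(\varepsilon^{-d/2})$ points in $\mathbb R^d$ for which every centered $(\varepsilon,k)$-coreset has $\Omega(m^\star(k,\varepsilon))$ points. This remains true if negative weights are allowed.*

The proof is in the supplementary material. As in Theorem 1, queries need not lie inside $\operatorname{conv}(\mathcal X)$, and the proof uses this freedom.

For constant $k$ and $d\le4$, the value $m^\star$ is polynomially smaller than $1/\varepsilon$. The next statement therefore shows that the dependence on $n$ in Theorem 2 cannot be removed altogether.

**Proposition 1.** *For each positive integer $L<1/(32\varepsilon)$ there is a data set of at most $16^L$ collinear points whose centered $(\varepsilon,2)$-coresets have at least $L$ points.*

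*Proof.* Take $16^{L-j}$ copies of each of $\pm4^je_1$ for $j=1,\dots,L$, so that $\Phi=2L16^L$. On this line, the query $\{\pm te_1\}$ has loss $f_t(x)=(\|x\|-t)_+^2$. For $t=4^j/2$, the combination $f_t-3f_{2t}+3f_{3t}-f_{4t}$ vanishes on all levels except $j$, and its sum over the data is $\Phi/(4L)>8\varepsilon\Phi$. So a coreset must meet every level. $\square$

## 5 Conclusion

In every fixed dimension, the optimal size of an additive coreset for archetypal analysis is $m^\star(k,\varepsilon)$ up to logarithmic factors. The restriction to centered queries does not change this size. We have not determined the exact logarithms, the optimal dependence on a growing $d$, or whether restricting queries to $\operatorname{conv}(\mathcal X)$ allows smaller coresets.

# Supplementary Material

## A Preliminaries

We use the following known facts. The constants in (A3) to (A6) are absolute.

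**(A1)** A polytope in $\mathbb R^d$ with at most $k$ vertices has $O(k^p)$ incident pairs of faces of consecutive dimensions (upper bound theorem; Edelsbrunner, 1987, Chapter 6).

**(A2)** The nonempty compact convex subsets of a fixed ball have a Hausdorff $t$-net of logarithmic size $O(t^{-(d-1)/2})$ (Bronshtein, 1976).

**(A3)** Any $N\ge v$ real polynomials of degree at most $g$ in $v$ variables have at most $(8egN/v)^v$ sign patterns (Warren's bound; Goldberg and Jerrum, 1995).

**(A4)** A class of $[0,1]$-valued functions of pseudo-dimension $D\ge1$ has $L_2$ covering numbers at most $(2/t)^{CD}$ for $t\le1$, under every probability measure (Haussler, 1995).

**(A5)** For $s\ge1$, the largest absolute value among $N$ subgaussian variables with parameter $a$ has $L_s$ norm at most $Ca\sqrt{\log N+s}$. For a subgaussian process with radius $a$ and covering numbers $N(t)$, the corresponding bound is $C(\int_0^a\sqrt{\log N(t)}\,dt+a\sqrt s)$ (Dudley's bound; Ledoux and Talagrand, 1991).

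**(A6)** If $F$ is convex and $L$-Lipschitz on $\mathbb R^M$ and $\sigma$ is uniform on $\{\pm1\}^M$, then $\Pr[|F(\sigma)-\mathbb EF(\sigma)|\ge t]\le Ce^{-ct^2/L^2}$ (Talagrand's inequality; Ledoux and Talagrand, 1991).

The next lemma follows the count that Kupavskii (2020) uses for membership in polytopes.

**Lemma 2.** *Let $s=\min\{k,d+1\}$. For $N\ge dk$ pairs $(x_i,t_i)$, the vector $(\mathbf 1[f_Q(x_i)<t_i])_i$ takes at most $(k^{Cs}N/(dk))^{dk}$ values as $Q$ varies. Consequently $D\le C'dks\log k$. Both constants are absolute.*

*Proof.* By Carathéodory's theorem, $f_Q(x)<t$ holds exactly when $Q$ has an affinely independent subset with the following property: the projection of $x$ onto its affine hull has nonnegative barycentric coordinates and squared distance less than $t$ from $x$.

There are at most $k^s$ subsets to consider. By Cramer's rule, each is tested by the signs of at most $s+2$ polynomials of degree at most $2s$ in the $dk$ coordinates of $Q$. Now apply (A3). If $D\ge dk$, shattering gives $2^D\le(k^{Cs}D/(dk))^{dk}$, and the bound on $D$ follows. $\square$

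## B Proof of Theorem 2

Let $\mathbb B$ be the unit ball. Let $\mathcal F$ consist of the functions

$$\tilde f_Q(x)=f_Q(x)-f_Q(0)-\langle\nabla f_Q(0),x\rangle,\qquad x\in\mathbb B,$$

for all queries $Q$. By Equation (1), they take values in $[0,1]$. Put $H(t)=\min\{k,t^{-(d-1)/2}\}$.

**Lemma 3.** *For $0<t\le1$, the class $\mathcal F$ contains a $t$-net in the supremum norm of logarithmic size $O(H(t)\log(2/t))$.*

*Proof.* Let $K=\operatorname{conv}(Q)$, and write $\pi_K(0)=Ru$ with $R\ge0$ and $\|u\|=1$. Expanding the square gives

$$\tilde f_Q(x)=\min_{y\in K-Ru}\ \|x-y\|^2+2R\langle u,y\rangle .$$

Both terms are nonnegative. The minimizer $y=\pi_K(x)-\pi_K(0)$ has $\|y\|\le1$ and $2R\langle u,y\rangle\le1$.

The linear map $w=y+R\langle u,y\rangle u$ sends $K-Ru$ to a polytope $P$ that contains $0$ and has at most $k$ vertices. It sends the minimizer into $2\mathbb B$. With $\lambda=R/(1+R)\in[0,1]$,

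$$\tilde f_Q(x)=\min_{w\in P\cap2\mathbb B}\ \|x-w+\lambda\langle u,w\rangle u\|^2+2\lambda\langle u,w\rangle .$$

This expression is $O(1)$-Lipschitz in $u$, in $\lambda$, and in $P\cap2\mathbb B$ under the Hausdorff metric. Covering $(u,\lambda)$ adds $O(\log(2/t))$ to the logarithmic size, so it remains to cover the sets $P\cap2\mathbb B$.

If $k>t^{-(d-1)/2}$, use (A2). Otherwise fix a $t$-net of $2\mathbb B$ with $O(t^{-d})$ points, and record which of them are at distance less than $2t$ from $P$. By Lemma 2, the logarithm of the number of records is $O(k\log(k/t))=O(k\log(2/t))$.

Suppose $P$ and $P'$ have the same record. Then each point of $P\cap2\mathbb B$ is within $3t$ of a point of $P'$. Moving that point by at most $3t$ toward $0\in P'$ brings it into $2\mathbb B$. So the two intersections are at Hausdorff distance at most $6t$. Rescaling $t$ finishes the proof. $\square$

**Lemma 4.** *For each query $Q$ there are $O(k^p)$ hyperplanes such that $f_Q$ agrees with a polynomial of degree at most two on every class that none of them crosses.*

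*Proof.* For a nonempty face $F$ of $\operatorname{conv}(Q)$, including the polytope itself, let $N_F$ be its normal cone. The regions $F+N_F$ cover $\mathbb R^d$. On each, $f_Q$ is the squared distance to the affine hull of $F$.

The region is an orthogonal product of $F$ and $N_F$. It is thus defined by one inequality for each incident face of dimension $\dim F\pm1$. By (A1), there are $O(k^p)$ inequalities in total. If a class is not crossed by a hyperplane and its centroid lies in one of the closed half-spaces, then the whole class lies there. So an uncrossed class lies in any region containing its centroid. $\square$

*Proof of Theorem 2.* There are $O(\log n)$ shells, because $\|x-\mu\|^2\le\Phi$. A vertex drawn in Step 4 has at most $\binom{d+2}2$ nonzero entries. This gives the size bound.

We show that the error is $O(\varepsilon\Phi)$ with probability $1-\delta$ whenever $M\ge\Lambda^3m^\star$ and $J\ge J_0:=\lceil\log_2(1/\varepsilon)\rceil$. The theorem follows by dividing $\varepsilon$ by a constant.

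*One shell.* Let $Y\subset\mathbb B$ be a rescaled shell. The family of all queries is invariant under the rescaling. Affine functions are reproduced exactly, so it suffices to consider $f\in\mathcal F$. The remainder contributes at most $2\varepsilon|Y|$ to the error. The other classes contribute $|Y|Z(f)$, where

$$Z(f)=\frac1{|Y|}\sum_S\sum_{x\in S}(w_x-1)f(x).$$

Let $e_S(f)$ be the distance, in the supremum norm on $S$, from $f$ to the polynomials of degree at most two. The terms for different classes are independent, have mean zero, and are bounded by $2\omega_Se_S(f)$. By Hoeffding's inequality, $Z(f)$ is subgaussian with parameter

$$\|f\|_\circ=2\Big(\sum_S\omega_S^2e_S(f)^2\Big)^{1/2}.$$

This is a seminorm, and $\|f\|_\circ\lesssim\|f\|_\infty/\sqrt M$ by Lemma 1. For $f\in\mathcal F$, Equation (1) gives $e_S(f)\lesssim h^2$. Together with Lemmas 1 and 4, this yields

$$\|f\|_\circ\lesssim\frac\rho{\sqrt M},\qquad \rho^2=h^4\min\{1,k^ph\}.$$

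*Chaining.* For $1\le j\le J_0$, let $f_j$ approximate $f$ in the $2^{-j}$-net of Lemma 3, and let $f_0=0$. Then $|Z(f-f_{J_0})|\le2\varepsilon$ and

$$\|f_j-f_{j-1}\|_\circ\lesssim\min\{2^{-j},\rho\}/\sqrt M .$$

Apply (A5) at each of the $J_0\lesssim\Lambda$ levels with $s=\log(e/\delta)$. We obtain

$$\Big\|\sup_{f\in\mathcal F}|Z(f)|\Big\|_{L_s}\lesssim\varepsilon+\sqrt{\frac{\Lambda^3\Gamma}M},\qquad \Gamma=\max_{\varepsilon/2\le t\le1}\min\{t,\rho\}^2H(t).$$

We claim that $\Gamma\lesssim\varepsilon^2m^\star$. Since $h\le(m^\star)^{-1/d}$, the cases are as follows.

- If $m^\star=m_1$, then $\Gamma\le k^{p+1}h^5\le\varepsilon^2m_1$.
- If $m^\star=m_2$, then $\Gamma\le kh^4\le\varepsilon^2m_2$.
- If $m^\star=m_3$ and $d\le5$, then $\min\{t,h^2\}^2t^{-(d-1)/2}$ is largest at $t=h^2$. Hence $\Gamma\le h^{5-d}\le\varepsilon^2m_3$.
- If $m^\star=m_3$ and $d\ge6$, then $t^2H(t)$ is largest at $t=k^{-2/(d-1)}$, where it equals $k^{(d-5)/(d-1)}$. It is also $O(\varepsilon^{2-(d-1)/2})$ for $t\ge\varepsilon/2$. Hence $\Gamma\lesssim\varepsilon^2m_3$.

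So the $L_s$ norm above is $O(\varepsilon)$.

*All shells.* In the original scale, the largest error on shell $j$ has $L_s$ norm $O(\varepsilon|Y_j|R_j^2)$, and $\sum_j|Y_j|R_j^2\le5\Phi$. By the triangle inequality, the largest total error has $L_s$ norm $O(\varepsilon\Phi)$. By Markov's inequality, it exceeds $e$ times this norm with probability at most $e^{-s}\le\delta$. $\square$

## C Proof of Theorem 3

All constants in this section are absolute. Take $\mu=0$, and let $K=\operatorname{conv}(Q)$ contain $0$. Points at $0$ have zero loss. For a unit vector $u$ and $R>0$, put

$$g(Ru)=f_K(Ru)/R^2=f_{K/R}(u)\in[0,1].$$

This function is $2$-Lipschitz in $u$. It is nondecreasing in $R$, because the sets $K/R$ shrink. Moreover, $\phi_{\mathcal C}(Q)/\Phi=\frac1m\sum_ig(x_i)$ has expectation $\phi_{\mathcal X}(Q)/\Phi$.

Stratum $i$ is the set of points that draw $i$ selects with positive probability. Let $o_i$ be the oscillation of $g$ on it. We claim that

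$$\sum_io_i^2\le35m\rho^2. \tag{4}$$

This is clear if $\rho\ge1$, so let $\rho<1$. The cubes meeting the unit sphere lie in a shell of volume at most $2^d\rho\,(2\pi e/d)^{d/2}$. Their number is therefore at most $9^d\rho^{1-d}\le m\rho^2$. Hence at most $m\rho^2$ strata involve more than one cube, and each of these has $o_i\le1$.

In each cube fix a unit vector $u_0$. A stratum belonging only to this cube has $o_i\le4\rho+a_i$, where $a_i$ is the increase of $R\mapsto g(Ru_0)$ over the stratum's range of radii. These ranges have disjoint interiors, so the $a_i$ of one cube sum to at most $1$. Now $o_i^2\le32\rho^2+2a_i$ gives (4).

Symmetrize with an independent copy $(x_i')$ of the sample and independent signs $\sigma_i$. The $L_s$ norm of the largest error, divided by $\Phi$, is at most that of

$$\sup_g\frac1m\Big|\sum_i\sigma_i\big(g(x_i)-g(x_i')\big)\Big|.$$

Condition on both samples. By (4), the difference vectors have normalized Euclidean norm at most $\rho'=\min\{1,6\rho\}$. By (A4) and (A5) with $s=\log(e/\delta)$, the $L_s$ norm is at most

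$$C\rho'\sqrt{\frac{D\log(e/\rho')+s}m}\ \le\ C'\varepsilon\sqrt{m_0\Big(1+\frac{\log m}d\Big)m^{-\frac{d+3}{d+1}}}.$$

For the stated $m$ we have $\log m\le\log(2c)+2\log m_0$ and $m^{(d+3)/(d+1)}\ge c\,m_0(1+(\log m_0)/d)$. So the bound is at most $\varepsilon/e$ when $c$ is large. Markov's inequality completes the proof. $\square$

## D Proof of Theorem 4

We build polytopes with many caps that can be switched on and off independently, as Schmidt (1975) did for the discrepancy of convex sets. We then average over translations, rotations and dilations, as in the Fourier method of Beck (1987). The averaging makes the queries sensitive to far more data points than a single query has parameters.

### D.1 Test families

Let $h>0$ be at most a small constant. Put $r=d+2$, $G=h\mathbb Z^d\cap[-1,1]^d$, $W=[-2,2]^d$ and

$$\Delta g(x)=\sum_{i=0}^r(-1)^i\binom ri g(x+ihe_1).$$

Let $\mathcal T$ be the set of maps $T(x)=\lambda Ux+v$, where $U$ is a rotation and $|\lambda-1|$, $\|U-I\|$ and $\|v\|$ are at most a small constant. We give $\mathcal T$ the normalized product of the Lebesgue and Haar measures. All points $T(x+ihe_1)$ with $x\in G$ and $0\le i\le r$ lie in $[-\frac32,\frac32]^d$.

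**Definition 2.** *A $(B,V)$-family with $\kappa$ archetypes consists of functions $g_1,\dots,g_B$ on $\mathbb R^d$ and a point $\mu_0$ of norm at most $5$, such that the following hold for all $T\in\mathcal T$ and all $b$.*

**(F1)** *Each sum $\sum_b\pm g_b$ is a pointwise limit of differences $f_Q-f_{Q'}$, where $|Q|,|Q'|\le\kappa$ and both convex hulls contain $T\mu_0$.*

**(F2)** *We have $|\Delta(g_b\circ T)|\gtrsim h^2$ at $\Omega(V|G|)$ points of $G$.*

**(F3)** *On $W$, the function $g_b$, its gradient and the Lipschitz constant of its gradient are $O(1)$. Moreover, on $W$, either $g_b$ vanishes outside a closed set of volume $O(V)$, or $V\ge h$ and $g_b$ is a quadratic polynomial on each cell of an arrangement of $O(V/h)$ hyperplanes.*

For a finitely supported signed measure $\nu$, define the seminorm

$$\|\nu\|_*=\mathbb E_T\sum_b\Big|\int g_b\circ T\,d\nu\Big|.$$

For $z\in\mathbb R^G$, let $\zeta_z$ be the signed measure with $\int g\,d\zeta_z=\sum_{x\in G}z_x\Delta g(x)$.

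**Lemma 5.** *For a $(B,V)$-family, $\|\zeta_z\|_*\lesssim Bh^2\sqrt V\,\|z\|_2$.*

*Proof.* Fix $b$. Let $g=\chi g_b$, where $\chi$ is a fixed smooth function supported in $W$ and equal to $1$ on $[-\frac32,\frac32]^d$. It suffices to show

$$\mathbb E_T\Big|\int g\circ T\,d\zeta_z\Big|^2\lesssim Vh^4\|z\|_2^2. \tag{5}$$

First, for every $y\in\mathbb R^d$,

$$\int\|\nabla^2g(x+y)-\nabla^2g(x)\|^2\,dx\lesssim V(1+\|y\|/h).$$

In the first case of (F3), this holds because the Hessian is bounded and supported on volume $O(V)$. In the second case, the Hessian is bounded and $O(1)$-Lipschitz on each cell. Pairs $x,x+y$ in one cell contribute $O(\min\{1,\|y\|^2\})$, and pairs in different cells contribute $O(\|y\|V/h)$. Since $V\ge h$, both are $O(\|y\|V/h)$.

Average this inequality over a Gaussian $y$ with covariance $R^{-2}I$. For $\|\omega\|\ge R$ we have $\mathbb E|e^{i\langle\omega,y\rangle}-1|^2\gtrsim1$, so Plancherel's theorem gives

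$$\int_{\|\omega\|\ge R}|\hat g(\omega)|^2d\omega\lesssim VR^{-4}\Big(1+\frac1{Rh}\Big). \tag{6}$$

Next, in (5), extend the integral over the translation $v$ to all of $\mathbb R^d$ and use Plancherel's theorem again. The left side of (5) is then at most a constant times

$$\int|\hat z(\xi)|^2\,|1-e^{ih\xi_1}|^{2r}\ \mathbb E_{U,\lambda}|\hat g(U\xi/\lambda)|^2\,d\xi,\qquad \hat z(\xi)=\sum_{x\in G}z_xe^{i\langle\xi,x\rangle}.$$

The random vector $U\xi/\lambda$ has density $O(\|\xi\|^{-d})$ and norm at least $\|\xi\|/2$. By (6), the factor multiplying $|\hat z(\xi)|^2$ is at most a constant times

$$\min\{1,h\|\xi\|\}^{2r}\,V\|\xi\|^{-d-4}\Big(1+\frac1{h\|\xi\|}\Big)\ \lesssim\ Vh^{d+4}(1+h\|\xi\|)^{-d-4},$$

where we used $2r\ge d+5$. The function $\hat z$ has period $2\pi/h$ in each coordinate, and $|\hat z|^2$ has integral $(2\pi/h)^d\|z\|_2^2$ over a period cell. Summing over these cells proves (5). $\square$

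**Lemma 6.** *Take a $(B,V)$-family with $\kappa$ archetypes and an integer $M\ge1$ with $1/V\lesssim M\le h^{-d}$. Let $\varepsilon<1$ satisfy $\varepsilon\le cBh^2\sqrt{V/M}$ for a small constant $c$. Then there is a data set of $2^rM$ points whose centered $(\varepsilon,\kappa)$-coresets all have $\Omega(M)$ points, even with signed weights.*

*Proof.* Let $S$ be a uniformly random $M$-element subset of $G$. Let $\sigma$ have independent signs on $S$ and zeros elsewhere. For fixed $b$ and $T$, let $N$ count the points of (F2) that lie in $S$. Then

$$\mathbb EN\gtrsim VM\gtrsim1,\qquad \mathbb EN^2\le\mathbb EN+(\mathbb EN)^2 .$$

Hölder's inequality gives $\mathbb E\sqrt N\ge(\mathbb EN)^{3/2}/(\mathbb EN^2)^{1/2}\gtrsim\sqrt{VM}$. By Khintchine's inequality and averaging, we can therefore fix $S$ such that

$$A:=\tfrac12\mathbb E_\sigma\|\zeta_\sigma\|_*\gtrsim Bh^2\sqrt{VM}.$$

By Lemma 5, the map $z\mapsto\zeta_z$ is $O(A/\sqrt M)$-Lipschitz for $\|\cdot\|_*$. In particular, $\|\zeta_\sigma\|_*\lesssim A$ for all $\sigma$.

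*The data.* For each $x\in S$, place $\binom ri$ points at $x+ihe_1$, using the even $i$ if $\sigma_x=1$ and the odd $i$ otherwise. The two choices have the same number $2^{r-1}$ of points and the same sum. Add $2^{r-1}M$ copies of one point, independent of $\sigma$, that moves the mean to $\mu_0$.

The resulting data set $\mathcal X_\sigma$ has $\Phi\lesssim M$. Its counting measure is $\nu_\sigma=\nu_0+\frac12\zeta_\sigma$ for a fixed $\nu_0$. All these measures are supported on a common set of $O(M)$ locations.

*One measure serves few data sets.* For any fixed $\nu$, the symmetry $\sigma\mapsto-\sigma$ gives $\mathbb E_\sigma\|\nu_\sigma-\nu\|_*\ge A$. By (A6),

$$\Pr_\sigma\big[\|\nu_\sigma-\nu\|_*\le A/2\big]\le Ce^{-c_1M}. \tag{7}$$

*Counting.* Suppose that every $\mathcal X_\sigma$ has a centered coreset with at most $m\le M$ points, and let $\nu'_\sigma$ be its measure. We have $f_Q\circ T=\lambda^2f_{T^{-1}Q}$, and $T^{-1}Q$ is centered for the queries in (F1). Choosing the signs in (F1) to match those of the errors gives $\|\nu_\sigma-\nu'_\sigma\|_*\lesssim\varepsilon M$. For small $c$, this is at most $A/4$.

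Thus $\nu'_\sigma$ is within $O(A)$ of $\nu_0$. It also lies in one of $\binom{O(M)}m$ coordinate subspaces of dimension $m$. By the volume bound, the part of each subspace within $O(A)$ of $\nu_0$ is covered by $C^m$ balls of radius $A/4$. Every $\nu_\sigma$ is then within $A/2$ of one of the centers, so (7) gives

$$1\le(C'M/m)^m\,Ce^{-c_1M}.$$

This forces $m\gtrsim M$ once $M$ exceeds a constant. For bounded $M$, the query $\{\mu_0\}$ shows that a coreset is nonempty. $\square$

### D.2 Constructing the families

We need two observations and one lemma.

*Caps add up.* Let $K_1,\dots,K_B$ be compact convex sets that contain $K_0$ and intersect pairwise in $K_0$. Suppose that $K_I=K_0\cup\bigcup_{b\in I}K_b$ is convex for every $I$. Put $g_b=f_{K_0}-f_{K_b}\ge0$. A closed ball that meets both $K_b$ and $K_{b'}$ meets their union in a connected set, so it meets $K_0$. Hence at most one $g_b$ is positive at any point, and

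$$\sum_{b\in I}g_b-\sum_{b\notin I}g_b=f_{K_{I^c}}-f_{K_I}. \tag{8}$$

*Differences detect a break.* Let $u_j=(j-j_*)_+^2$ for a real $j_*$, and let $j_1$ be the first integer above $j_*$. The $r$-th differences over the windows ending at $j_1$ and $j_1+1$ have absolute values $u_{j_1}$ and $|u_{j_1+1}-ru_{j_1}|$. Since $u_{j_1+1}\ge1$,

$$\max\{u_{j_1},\,|u_{j_1+1}-ru_{j_1}|\}\ge\frac1{r+1}. \tag{9}$$

Adding a quadratic polynomial to $u$ does not change these differences.

The lemma is a dual form of the parabola construction of Bach et al. (2025), which uses the deformed products of Amenta and Ziegler (1999). We give a short proof of the form we need.

**Lemma 7.** *Let $N$ be a power of two. For all large $L$, the polygon with vertices $(0,L)$, $(N,L)$ and $(j,j^2)$ for $j=0,\dots,N$ is the intersection of $\mathbb R^2\times\{0\}$ with a polytope in $\mathbb R^{2p}$ that has $O(N^{1/p})$ vertices.*

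*Proof.* Put $q_u(j)=2ju-j^2$ and $\Psi_N(u)=\max_{j=0,\dots,N}q_u(j)$. For positive integers $\kappa$ and $\ell$, let $t(j)=\operatorname{dist}(j,2\ell\mathbb Z)$. We claim that

$$\Psi_{\kappa\ell}(u)=\min_{v\in\mathbb R}\Big[\max_{i=0,\dots,\kappa}\big(q_u(i\ell)-q_v(t(i\ell))\big)+\Psi_\ell(v)\Big]. \tag{10}$$

On each interval $[i\ell,(i+1)\ell]$, the function $j\mapsto q_u(j)-q_v(t(j))$ is affine. It is therefore bounded by the inner maximum, which proves "$\le$".

For equality, choose such an interval in $[0,\kappa\ell]$ nearest to $u$. Extend $t$ affinely from this interval, and let $v$ be the value of the extension at $u$. Then $q_u(j)-q_v(t(j))=u^2-v^2$ on the interval. Its endpoints are the even and the odd multiple of $\ell$ in $[0,\kappa\ell]$ nearest to $u$, so the inner maximum equals $u^2-v^2$. The bracket is then the maximum of $q_u$ over the integers of the interval, which is at most $\Psi_{\kappa\ell}(u)$.

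Write $N$ as a product of $p$ integers, each at most $2N^{1/p}$, and iterate (10). This expresses $\Psi_N$ as a minimum, over $p-1$ variables, of a sum $F_1+\dots+F_p$, where each $F_i$ is a maximum of $O(N^{1/p})$ affine functions. Moreover,

$$\sum_iF_i=\min_{z_1+\dots+z_p=0}\ \max_i\ p(F_i+z_i).$$

Hence there is a set $Q\subset\mathbb R^{2p}$ of $O(N^{1/p})$ points with

$$\Psi_N(u)=\min_{y\in\mathbb R^{2p-2}}\max_{a\in Q}\langle a,(2u,-1,y)\rangle=\max\{2uw_1-w_2:(w,0)\in\operatorname{conv}(Q)\}.$$

The last step is linear programming duality. So the section of $\operatorname{conv}(Q)$ has the same lower boundary as the convex hull of the points $(j,j^2)$. Adding $(0,L,0)$ and $(N,L,0)$ to $Q$, with $L$ above the section, completes the proof. $\square$

**Lemma 8.** *Let $h$ be sufficiently small.*

*(a) There is a $(1,h)$-family with two archetypes.*

*(b) For every real $k$ with $1\le k\le h^{-(d-1)}$, there is a $(B,V)$-family with $O(k)$ archetypes, $B\asymp k$ and $V\asymp\min\{1,k^ph\}/k$.*

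*Proof.* A *row* is the intersection of $G$ with a line parallel to $e_1$. There are $\asymp h|G|$ rows.

**Part (a).** Take $g_1(x)=(x_1)_+^2$ and $\mu_0=-e_1$. On the line through $T\mu_0$ parallel to $e_1$, let $Q$ have first coordinates $-R,0$, and let $Q'$ have first coordinates $-R,R$. Then $f_Q-f_{Q'}\to g_1$ as $R\to\infty$, which gives (F1). Each transformed row passes through $x_1=0$, so (9) gives (F2). Condition (F3) is clear.

**Part (b).** Fix a small constant $\gamma$, and then a much smaller constant $c_0$. Let $\theta$ interpolate $t^2$ linearly between the integers. Take side lengths $s_1,\dots,s_{d-1}$ with $a:=s_1\le s_i$ and $1/(4s_i)\in\mathbb N$. Define

$$\psi(w)=3+\gamma a^2\sum_i\theta(w_i/s_i),\qquad K_0=\big\{(w,x_d):w\in[-\tfrac14,\tfrac14]^{d-1},\ \psi(w)\le x_d\le L\big\},$$

where $L\ge10$. With $\mu_0=5e_d$, the set $K_0$ contains $T\mu_0$ for all $T$.

**Case 1: $k>c_0/(8h)$.** Choose $a\asymp h$ with $h\le c_0a$. The function $\psi$ is affine on each of $B=\prod_i(2s_i)^{-1}$ boxes. Since $1/h\lesssim k\le h^{-(d-1)}$, we can choose the other side lengths so that $B\asymp k$. Put $V=1/B$.

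*The caps.* Let $\beta_b(w)=\gamma a^2\min_i\operatorname{dist}(w_i/s_i,\mathbb Z)$ on box $b$, and let $\beta_b=0$ elsewhere. Obtain $K_b$ from $K_0$ by replacing $\psi$ with $\psi-\beta_b$. This attaches a flat pyramid to one facet.

For every $I$, the function $\psi-\sum_{b\in I}\beta_b$ is convex on each box. It is also locally convex across the relative interior of each common wall, because near an integer $j$ the function $\theta(t)$ is $|t-j|$ plus an affine function. A continuous piecewise linear function with these two properties is convex. So each $K_I$ is a polytope with $O(B)$ vertices, and (8) gives (F1).

*Support.* Let $y^0$ be the center of facet $b$, and let $u$ be the gradient of $\psi$ on box $b$. Then $|u_i|\le\gamma a^2/s_i^2$, so $|u_i|\le\gamma$ and $|u_i|s_i\le\gamma a$. The functions

$$\alpha_i(x)=x_i-y^0_i+u_i(x_d-y^0_d),\qquad i<d,$$

are constant along the facet normal $(u,-1)$.

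Suppose $x\in W$ and $g_b(x)>0$. Then $y=\pi_{K_b}(x)$ lies on the pyramid and outside $K_0$, so $|y_i-y_i^0|\le s_i/2$ and $|y_d-y^0_d|\le d\gamma a$. Also $x-y=t(u',-1)$ with $0\le t\le6$, where $u'$ is a subgradient of $\psi-\beta_b$ and $|u'_i-u_i|\le\gamma a$. For small $\gamma$, it follows that

$$|\alpha_i(x)|\le s_i\quad\text{for all }i<d. \tag{11}$$

These inequalities define a subset of $W$ of volume $O(V)$, which gives (F3).

*Height.* Now let $x\in W$ satisfy $|\alpha_i(x)|\le s_i/8$ for all $i<d$. Let $y$ be its projection onto the hyperplane of the facet. On this hyperplane,

$$\frac{|\alpha_i(y)-(y_i-y_i^0)|}{s_i}\le d\gamma^2\max_{j<d}\frac{|y_j-y^0_j|}{s_j}.$$

Since $\alpha_i(y)=\alpha_i(x)$, we get $|y_i-y^0_i|\le s_i/4$. Thus $y$ lies in the facet, $y=\pi_{K_0}(x)$, and $y-\beta e_d\in K_b$ for $\beta=\gamma a^2/4$. As $y_d-x_d\ge1$,

$$g_b(x)\ge2\beta(y_d-x_d)-\beta^2\ge\beta\gtrsim h^2.$$

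The points $x$ of this kind with $|x_d|\le\frac12$ form a parallelepiped in $[-\frac12,\frac12]^d$. It has volume $\asymp V$ and inradius $\gtrsim a$. Since $h\le c_0a$, it contains $\Omega(V|G|)$ points of $T(G)$.

Start at one of these points and follow its transformed row. Each step increases $\alpha_1$ by at least $h/2$. By (11), the function $g_b$ vanishes at steps $j_0,\dots,j_0+r$, where $j_0=\lceil3a/h\rceil=O(1)$. Solving the difference equation backward expresses the starting value as a combination, with bounded coefficients, of $\Delta(g_b\circ T)$ at steps $0,\dots,j_0-1$. One of these differences is therefore $\Omega(h^2)$ in absolute value. Each grid point is reached from $O(1)$ starting points, so (F2) holds.

**Case 2: $k\le c_0/(8h)$.** Let $B$ and $N$ be the largest powers of two with $B\le k$ and $N\le\min\{4k^p,c_0/(2h)\}$. Put $\ell=N/B\ge4$, $a=1/(2N)$ and $V=\ell h$. Then $h\le c_0a$, and $V$ has the required order.

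*The caps.* Let $P_0$ be the planar version of $K_0$ in the coordinates $(x_1,x_d)$. Divide its $N$ lower edges into $B$ blocks of $\ell$ consecutive edges. Obtain $P_b$ by extending the first and last edges of block $b$ until they meet in a new vertex. Each union $P_I$ is convex, since it arises from $P_0$ by dropping edge constraints. Put

$$g_b(x)=(f_{P_0}-f_{P_b})(x_1,x_d).$$

*Realization by queries.* By Lemma 7 and an affine change of coordinates, $P_0$ is, for large $L$, the section of a polytope in $\mathbb R^d$ with $O(k)$ vertices. Adding the new vertices of the blocks in $I$, which lie in the section plane, turns the section into $P_I$. Call the resulting vertex set $Q_I$. Let $E\subset\mathbb R^{d-2}$ be the cone generated by the remaining coordinates of these vertices. It does not depend on $I$.

Multiply those $d-2$ coordinates by $R$, and let $R\to\infty$. Every limit point of the stretched polytopes lies in $P_I\times E$. Conversely, let $(w,y)\in P_I\times E$. Choose $t>0$ and $w'$ with $(w',ty)\in\operatorname{conv}(Q_I)$. For large $R$, the stretched polytope contains $(w+(w'-w)/(tR),\,y)$, which tends to $(w,y)$.

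Hence the losses converge pointwise to $f_{P_I}+f_E$. Translating in the $d-2$ coordinates makes the section plane pass through $T\mu_0$, and only translates the term $f_E$. This term cancels in differences, so (8) gives (F1).

*Breaks.* In $[-2,2]^2$, the quadratic pieces of $f_{P_0}$ are separated by the outward normal rays at the endpoints of the lower edges. Across the ray at a vertex $y$ of an edge with unit direction $t$, the polynomial changes by $\pm\langle x-y,t\rangle^2$. The same holds for $P_b$, and the changes at their common rays cancel in $g_b$. Only the $2(\ell-1)$ old rays at the inner vertices of block $b$ and the two rays at the new vertex remain. This gives (F3).

Within $[-2,2]^2$, the old rays are nearly vertical and lie in $|x_1|\le\frac12$. The two rays of one edge are at least $a$ apart horizontally. The two rays of one vertex are at least $2\gamma a$ apart horizontally, because the edge slopes differ by $2\gamma a$ and the vertex is at least $1$ above the square.

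For small $c_0$, every transformed row therefore crosses all old rays, at places at least $10r$ steps apart. Each new ray comes within $2r$ steps of at most one of these places. So at least $2\ell-4\ge\ell$ crossings are isolated. Near each of them, $g_b\circ T$ is a quadratic polynomial in the step number $j$ plus $\pm\eta h^2(j-j_*)_+^2$, with $\eta\asymp1$. By (9), each row contains at least $\ell$ points with $|\Delta(g_b\circ T)|\gtrsim h^2$. This gives (F2). $\square$

### D.3 Choice of parameters

*Proof of Theorem 4.* If $\varepsilon$ is bounded below by a constant, then $m^\star=O(1)$ and the claim holds because a coreset is nonempty. So let $\varepsilon$ be small.

For bounded $k$, apply Lemma 6 to the family of Lemma 8(a), with $M=h^{-d}$ a small constant times $\varepsilon^{-2d/(d+5)}$. This gives the lower bound $\Omega(m_1)$.

Changing $k$ or $\varepsilon$ by a constant factor changes $m^\star$ by a constant factor. For large $k$, it therefore suffices to prove the bound $\Omega(m^\star(k,\varepsilon))$ for $O(k)$ archetypes and accuracy $c\varepsilon$, with $c$ a small constant. By Lemmas 6 and 8(b), after rounding $M$ down, it is enough to find $1\le k'\le k$, a small $h$, and $M\ge m^\star$ with

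$$k'\le h^{-(d-1)},\qquad \frac{k'}{\min\{1,k'^ph\}}\le M\le h^{-d},\qquad \varepsilon^2M\le k'h^4\min\{1,k'^ph\}. \tag{12}$$

Put $k_0=\varepsilon^{-2(d-1)/5}$.

*Suppose $k\le k_0$ or $d\le5$.* Take $k'=\min\{k,k_0\}$. Let $M$ be the smaller of $m_1$ and $m_2$ evaluated at $k'$, and let $h=M^{-1/d}$. The last inequality of (12) is exactly the statement that $M$ is at most both values.

Since $\varepsilon^{-2}\ge k'^{5/(d-1)}$ and $p\ge1$, at $k'$ we have

$$m_2^{(d-1)/d}\ge k',\qquad m_1^{(d-1)/d}\ge k'^{(2d+3)/(d+5)}\ge k'.$$

This proves the first inequality. The second follows from $k'/\min\{1,k'^ph\}\le\max\{k',1/h\}\le M$.

If $k\le k_0$, then $M\ge m^\star$ by definition. If $k>k_0$ and $d\le5$, then $M\ge k_0^{d/(d-1)}=\varepsilon^{-2d/5}=m_3$. In both cases $M\le(k_0/\varepsilon^2)^{d/(d+4)}=\varepsilon^{-2d/5}$.

*Suppose $k>k_0$ and $d\ge6$.* Take

$$k'=\min\{k,\varepsilon^{-(d-1)/2}\},\qquad h=k'^{-1/(d-1)},\qquad M=k'h^4/\varepsilon^2=m_3 .$$

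Then $k'^ph\ge1$, and the first and last inequalities of (12) are equalities. From $h^2\ge\varepsilon$ we get $M\ge k'$. From $k'\ge k_0$ we get $h^5\le\varepsilon^2$, which is the inequality $M\le h^{-d}$.

In all cases $h$ tends to $0$ with $\varepsilon$, uniformly in $k$, and the data set has $O(M)=O(\varepsilon^{-d/2})$ points. $\square$
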